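\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{claim}{Claim}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}

\begin{document}

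\title{The GGN-SCORE Convergence Theorem:\\ Counterexamples and a Short Proof of a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GGN-SCORE is a generalized Gauss-Newton method whose step size is the product of a constant and a damping factor computed from a self-concordant regularizer. The main theorem of Adeoye and Bemporad on this method asserts convergence, a bound on the objective, and a recursion for the distance to the minimizer. In this paper, we show that the theorem is false as stated: all three conclusions fail on a quadratic problem in one variable. We then prove all three, with their original constants and starting region, under conditions on the step, on the sampling error and on the scale of the regularizer. None of these conditions can be dropped. For full batches, they can always be met by enlarging two upper bounds that the original hypotheses leave free, and the theorem then holds word for word. The proof is elementary and rests on two estimates for a single step.
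\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the convergence of a mini-batch second-order method for smooth, strongly convex, regularized problems. Generalized Gauss-Newton (GGN) methods replace the Hessian of the loss by a positive semidefinite matrix built from the Jacobian of the model \cite{schraudolph}. The GGN-SCORE algorithm of Adeoye and Bemporad \cite{score} damps the GGN step in the manner of Nesterov and Nemirovskii \cite{nn}, but uses the Newton decrement of the regularizer alone. The same step rule was later applied to proximal methods \cite{smoothing} and to overparameterized networks \cite{apb}.

The general tools for analyzing such steps are well known. Friedlander and Schmidt \cite[Lemma 2.1 and Theorem 2.4]{fs} bound the objective after a gradient step with error, and obtain a linear rate when the error is small relative to the optimality gap. Relative error conditions for Newton's method go back to \cite{des}, and a short proof of linear convergence for damped Newton steps is given in \cite{ksj}. For sub-sampled Newton methods, it is standard to bound the distance to the minimizer by linear, quadratic and sampling terms \cite{em,rm,bbn}; see in particular \cite[Lemma 2.2]{bbn}.

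In this paper, we look for a simpler proof of the main result of \cite{score}, its Theorem 4.1. \emph{No proof of the unrestricted statement is possible, because that statement is false.} We give counterexamples, and we prove the same conclusions under three added conditions (Theorem \ref{thm:main}). For full batches, the original statement is true for a suitable choice of its free constants (Corollary \ref{cor:full}), although it is false for some other choices. For mini-batches, it can fail whatever the constants are.

Our objective estimate is the argument of \cite[Lemma 2.1]{fs} in a variable metric, and our comparison of local norms is a one-dimensional fact from the theory in \cite{nn}. What we add are the counterexamples, the corrected statement, and a short derivation of the distance recursion. The proof in \cite{score} bounds the loss and the regularizer separately. We instead observe that a damped step is a convex combination of the current point and the undamped GGN point, and that the latter is close to the minimizer. No lemma of \cite{score} is used. We know of no earlier correction. All references to \cite{score} are to its arXiv text.

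The rest of the paper proceeds as follows. Section \ref{sec:prelim} fixes the assumptions and recalls the algorithm and the original statement. Section \ref{sec:step} gives the estimates for one step, and Section \ref{sec:score} the corrected theorem. The counterexamples are in Section \ref{sec:examples}, and the proofs are completed in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and Standing Assumptions}

We write $\partial$ and $\partial^2$ for the gradient and the Hessian, and $\|\cdot\|$ for the $2$-norm. Given $N$ samples $(\bm{x}_n,\bm{y}_n)$, a model $f$, a convex loss $\ell$ and a weight $\lambda>0$, the problem is
\begin{align*}
\min_{\bt\in\rr^{n_w}}\cL(\bt)\coloneqq g(\bt)+\lambda h(\bt),\qquad
g(\bt)=\sum_{n=1}^N\ell(\bm{y}_n,f(\bt;\bm{x}_n)),\qquad h(\bt)=\sum_{j=1}^{n_w}h_j(\theta_j).
\end{align*}
The following are Assumptions 1--3 and 5 of \cite{score}, with the first two in the form recorded in Appendix A of that paper.

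\begin{assumption}\label{ass:convex}
We have $\gamma_l\bI\preceq\partial^2g\preceq\gamma_u\bI$ and $\gamma_a\bI\preceq\partial^2h\preceq\gamma_b\bI$, where $\gamma_l\ge0$ and $\gamma_a>0$.
\end{assumption}
\begin{assumption}\label{ass:lip}
The Hessians $\partial^2g$ and $\partial^2h$ are Lipschitz, with constants $\gamma_g>0$ and $\gamma_h>0$.
\end{assumption}
\begin{assumption}\label{ass:sc}
The function $h$ is three times differentiable, and there is $M_h>0$ such that $|\partial^3h(\bt)[\bu,\bu,\bu]|\le2M_h\langle\bu,\partial^2h(\bt)\bu\rangle^{3/2}$ for all $\bt$ and $\bu$.
\end{assumption}

Let $\bt^*$ be the minimizer of $\cL$, put $\bH_h=\partial^2h$, and define
\begin{align*}
\|\bu\|_{\bt}&\coloneqq\langle\bu,\bH_h(\bt)\bu\rangle^{1/2},& r(\bt)&\coloneqq\|\bt-\bt^*\|_{\bt},\\
V(\bt)&\coloneqq\cL(\bt)-\cL(\bt^*),&\cN&\coloneqq\{\bt\colon M_hr(\bt)<1\}.
\end{align*}
Thus $\cN$ is the ball $\mathcal{N}_{M_h^{-1}}(\bt^*)$ of \cite{score}, measured in the local norm as in the proof given there. Following the convention of \cite[Section 3]{score}, this ball is taken to contain the initial sublevel set:
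\begin{align}
\Gamma\coloneqq\{\bt\colon\cL(\bt)\le\cL(\bt_0)\}\subseteq\cN.\label{eq:level}
\end{align}

\subsection{The GGN-SCORE Scheme}

Each iteration draws a batch of $m\le N$ samples. The matrix $\bJ$ stacks the Jacobians of $f$ on the batch and has $\lambda\,\partial h^T$ as its last row. The vector $\be$ stacks the first derivatives of the batch losses with respect to the predictions and has last entry $1$. The diagonal matrix $\bQ$ holds their second derivatives and has last entry $0$. The update is
\begin{align}
\bt_{k+1}=\bt_k-\rho_k\bG_k,\qquad \rho_k=\frac{\alpha}{1+M_h\eta_k},\qquad \eta_k=\langle\partial h,\bH_h^{-1}\partial h\rangle^{1/2},\label{eq:update}
\end{align}
where $\alpha>0$, all derivatives are taken at $\bt_k$, and
\begin{align*}
\bG_k=\bH_h^{-1}\bJ^T(\lambda\bI+\bQ\bJ\bH_h^{-1}\bJ^T)^{-1}\be=(\bJ^T\bQ\bJ+\lambda\bH_h)^{-1}\bJ^T\be.
\end{align*}
The two expressions agree because $(\bJ^T\bQ\bJ+\lambda\bH_h)\bH_h^{-1}\bJ^T=\bJ^T(\lambda\bI+\bQ\bJ\bH_h^{-1}\bJ^T)$. The symbol $\EE$ denotes expectation over the batch, given the current iterate. Our last assumption collects what we need from Assumption 4, Remark 3 and the unbiasedness convention of \cite{score}.

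\begin{assumption}\label{ass:batch}
On $\cN$, every batch satisfies $\|\be\|\le\beta$, $\|\bJ\|\le\tilde\beta$ and $\bm{0}\preceq\bQ\preceq K_1\bI$, and $\EE[\bJ^T\be]=\partial\cL$. The mean GGN matrix $\bH(\bt)\coloneqq\EE[\bJ^T\bQ\bJ]+\lambda\bH_h(\bt)$ satisfies $\bH(\bt)-\partial^2\cL(\bt)\to\bm{0}$ as $\partial\cL(\bt)\to\bm{0}$, that is, as $\bt\to\bt^*$.
\end{assumption}

In \cite{score} it is also assumed that $\be$ and $\bQ$ are Lipschitz smooth and that $\|\bJ\bm{z}\|\ge\nu\|\bm{z}\|$ for some $\nu>0$. Our proofs do not need these properties, and our counterexamples have them.

Put $K=K_1\tilde\beta^2$, $\beta_1=\beta\tilde\beta$, $\omega(t)=t-\ln(1+t)$, $\bD_k=\bt_k-\bt^*$, $r_k=r(\bt_k)$, and
\begin{gather*}
D(\eta)\coloneqq\frac{\lambda}{M_h^2}\,\omega\Big(\frac{M_h}{1+M_h\eta}\Big)+\frac{\gamma_l}{2\gamma_a}\,\omega''(M_h\eta),\qquad
\xi\coloneqq\frac{2(\gamma_u+\lambda\gamma_b)}{\sqrt{\gamma_a}},\\
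\vartheta_k\coloneqq1+\frac{\lambda}{\sqrt{\gamma_a}\,\beta_1(1-M_hr_k)}.
\end{gather*}
The statement under study reads as follows.

\begin{claim}[{\cite[Theorem 4.1]{score}}]
Under the assumptions above, let $\bt_0\in\cN$ and
\begin{align}
\alpha=\frac{\sqrt{\gamma_a}}{\beta_1}(K+\lambda\gamma_a).\label{eq:alpha}
\end{align}
Then $\bt_k\to\bt^*$, and
\begin{align}
\EE[\cL(\bt_{k+1})]&\le\cL(\bt_k)-\big(D(\eta_k)-\xi\big),\label{eq:D1}\\
\EE[r_{k+1}]&\le\vartheta_kr_k+\frac{\gamma_u}{\beta_1}\|\bD_k\|+\frac{\gamma_g}{2}\|\bD_k\|^2.\label{eq:D2}
\end{align}
\end{claim}

\section{One Step of the Pseudo-online Method}\label{sec:step}

We abbreviate
\begin{align*}
\mu=\gamma_l+\lambda\gamma_a,\quad\Lambda=\gamma_u+\lambda\gamma_b,\quad a=\lambda\gamma_a,\quad b=K+\lambda\gamma_b,\quad\tau=\tfrac14\sqrt{\gamma_a/\gamma_b}.
\end{align*}
Then $\mu\bI\preceq\partial^2\cL\preceq\Lambda\bI$, and $a\bI\preceq\bH\preceq b\bI$ on $\cN$. The exact GGN direction and the sampling error are
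\begin{align*}
\bar{\bG}(\bt)\coloneqq\bH(\bt)^{-1}\partial\cL(\bt),\qquad\bw_k\coloneqq\bG_k-\bar{\bG}(\bt_k).
\end{align*}
If $m=N$, then $\bw_k=\bm{0}$. The first lemma says that the exact direction is close to $\bt-\bt^*$.

\begin{lemma}\label{lem:direction}
There is a constant $\kappa$, independent of $\alpha$ and $\beta$, such that for all $\bt\in\cN$, with $\bD=\bt-\bt^*$,
\begin{align*}
\|\bar{\bG}(\bt)-\bD\|\le\tau\|\bD\|+\kappa\|\bD\|^2.
\end{align*}
If $\bH=\partial^2\cL$, as for a linear model with scalar output, one may take $\kappa=(\gamma_g+\lambda\gamma_h)/(2a)$.
\end{lemma}

The second lemma holds for an arbitrary direction, so it requires no independence between the sampled matrix and the sampled gradient. Put $C\coloneqq2\kappa\sqrt{\gamma_b}+M_h\gamma_b$.

\begin{lemma}\label{lem:step}
Let $\bt\in\cN$, $\bD=\bt-\bt^*$ and $0<\rho\le a/\Lambda$. For any vector $\bw$, the point $\bt_+=\bt-\rho(\bar{\bG}(\bt)+\bw)$ satisfies
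\begin{align}
V(\bt_+)&\le\Big(1-\frac{\rho\mu}{b}\Big)V(\bt)+\frac{\rho b}{2}\|\bw\|^2,\label{eq:stepV}\\
r(\bt_+)&\le\Big(1-\frac{\rho}{2}\Big)r(\bt)+\rho C\|\bD\|^2+2\rho\sqrt{\gamma_b}\,\|\bw\|.\label{eq:stepr}
\end{align}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:proofs}.

\section{Convergence under Self-concordant Regularization}\label{sec:score}

The corrected theorem involves the thresholds
\begin{align*}
\alpha_0\coloneqq\min\Big\{\frac{a}{\Lambda},\frac{\gamma_g}{2C}\Big\},\qquad\sigma\coloneqq\min\Big\{\tau,\frac{\mu}{2b}\Big\},
\end{align*}
which are positive and do not depend on $\beta$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:convex}--\ref{ass:batch} and \eqref{eq:level} hold, and let $\{\bt_k\}$ be generated by \eqref{eq:update}. Suppose that
\begin{enumerate}[(H1)]
\item $0<\alpha\le\alpha_0$;
\item $\|\bw_k\|\le\sigma\|\bD_k\|$ for every $k$ and every batch drawn, as is automatic when $m=N$.
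\end{enumerate}
Then the iterates remain in $\Gamma$, converge to $\bt^*$ at a linear rate, and satisfy \eqref{eq:D2}. More precisely, on every run,
\begin{align}
V(\bt_{k+1})\le\Big(1-\frac{3\mu\rho_k}{4b}\Big)V(\bt_k),\qquad r_{k+1}\le r_k+\frac{\gamma_g}{2}\|\bD_k\|^2,\label{eq:strong}
\end{align}
with $\rho_k\ge\underline{\rho}\coloneqq\alpha\big/\big(1+M_h\tilde\beta/(\lambda\sqrt{\gamma_a})\big)$. Inequality \eqref{eq:D1} holds as well if
\begin{enumerate}[(H1)]
\setcounter{enumi}{2}
\item $D(0)\le\xi$, as is automatic when $\gamma_a\ge1/16$.
\end{enumerate}
\end{theorem}

The hypotheses of \cite{score} ask only that upper bounds $\gamma_u$ and $\beta$ exist, and any larger values are equally admissible. This freedom is enough to recover the original statement for full batches.

\begin{corollary}\label{cor:full}
Let Assumptions \ref{ass:convex}--\ref{ass:batch} and \eqref{eq:level} hold, and let $m=N$. Enlarge $\gamma_u$, if necessary, until {\rm(H3)} holds. Then the Claim is true exactly as stated, with $\alpha$ given by \eqref{eq:alpha}, for every admissible
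\begin{align*}
\beta\ge\frac{\sqrt{\gamma_a}\,(K+\lambda\gamma_a)}{\tilde\beta\,\alpha_0}.
\end{align*}
\end{corollary}

The next result describes what remains when the sampling error is unrestricted. Let $W$ be the supremum of the norm of that error over all points of $\cN$ and all batches. It is finite, since both directions have norm at most $\beta_1/a$.

\begin{proposition}\label{prop:batch}
Let Assumptions \ref{ass:convex}--\ref{ass:batch} and {\rm(H1)} hold, with any batch size.
\begin{enumerate}[(i)]
\item If $\bt_k\in\cN$, then \eqref{eq:D2} holds with $2\alpha\sqrt{\gamma_b}\,\EE\|\bw_k\|$ added to its right-hand side. If also $D(0)+\alpha bW^2/2\le\xi$, then \eqref{eq:D1} holds unchanged.
\item On any run that remains in $\cN$, we have $\bt_k\to\bt^*$ if and only if $\bw_k\to\bm{0}$.
\end{enumerate}
\end{proposition}

The three results are proved in Appendix \ref{app:proofs}.

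\begin{remark}
For Theorem \ref{thm:main}, Assumptions \ref{ass:convex}--\ref{ass:sc} are needed only on an open convex set $U\supseteq\cN$. Indeed, for $0<t\le\rho_k$, the proof of the first inequality in \eqref{eq:strong} shows that $\bt_k-t\bG_k\in\Gamma$ as long as the segment from $\bt_k$ to this point lies in $U$. Since $\Gamma$ is closed and contained in $U$, the segment cannot leave $U$.
\end{remark}

\section{Counterexamples}\label{sec:examples}

Each example below violates one of (H1)--(H3), and satisfies, or can be made to satisfy, the other two. We use one variable, the model $f(\theta;x)=\theta$, the loss $\ell(y,\hat y)=\frac12(\hat y-y)^2$, and
\begin{align*}
h(\theta)=\tfrac12c\,\theta^2,\qquad\lambda=1/c,\qquad M_h=\gamma_g=\gamma_h=1.
\end{align*}
The value $M_h=1$ is the one used in the experiments of \cite{score}. In each case
\begin{align*}
\theta^*=0,\qquad\gamma_a=\gamma_b=c,\qquad\eta_k=r_k=\sqrt c\,|\theta_k|,\qquad\bJ=(1,\theta)^T.
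\end{align*}
The GGN matrix equals $\cL''$, we have $\|\bJ z\|\ge|z|$, and $\Gamma=[-|\theta_0|,|\theta_0|]\subset\cN$ for every $\theta_0\in\cN$. All hypotheses of \cite{score} therefore hold.

In the first two examples, $N=m=1$ and $y=0$. Then $\cL(\theta)=\theta^2$, $\gamma_l=\gamma_u=K_1=1$, $\be=(\theta,1)^T$, and the update is $\theta_{k+1}=(1-\rho_k)\theta_k$.

\subsection{The prescribed step can violate all three conclusions}

Take $c=100$, so that $\cN=(-0.1,0.1)$. The smallest admissible bounds are $\beta=\tilde\beta=\sqrt{1.01}$. Hence $K=\beta_1=1.01$, $\xi=0.4$, and \eqref{eq:alpha} gives $\alpha=2010/101>19.9$.

Start from $\theta_0=0.08$. Then $\rho_0=\alpha/1.8>11$, so $|\theta_1|>0.8$. The left-hand side of \eqref{eq:D1} exceeds $0.64$, while its right-hand side is less than $0.0064+0.4$. The left-hand side of \eqref{eq:D2} exceeds $8$. Since $\vartheta_0<1.01$, its right-hand side is less than $0.808+0.08+0.0032<1$. Both inequalities fail.

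Convergence fails too. If $0<r_k<\alpha-1$, then
\begin{align*}
r_{k+1}=\frac{r_k}{1+r_k}\,(\alpha-1-r_k)\in(0,\alpha-1).
\end{align*}
So $r_k$ never vanishes. Moreover, $r_{k+1}>r_k$ whenever $r_k<\alpha/2-1$, which rules out $r_k\to0$.

It does not help to take the bounds on $\be$ and $\bJ$ over the whole orbit. Their suprema over $[-2,2]$ give $\alpha=12$. By the same argument, the orbit then stays in that interval and does not converge to $0$.

\subsection{The objective bound can be impossible for every step}

Take $c=1/100$ and $\theta_0=1$. Then $\cN=(-10,10)$, $\eta_0=0.1$, $\xi=40$, and $D(\eta_0)>50/1.21>41$. The right-hand side of \eqref{eq:D1} is negative, whereas $\cL\ge0$. Thus \eqref{eq:D1} fails for every choice of $\theta_1$.

More generally, suppose that $\partial h(\bt^*)=\bm{0}$ and that a full-batch run converges to $\bt^*$. Letting $k\to\infty$ in \eqref{eq:D1} gives $D(0)\le\xi$. For these problems, (H3) is therefore necessary as well as sufficient.

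\subsection{Sampling can prevent convergence for every choice of constants}

Take $c=1$, $N=2$, $m=1$ and targets $\pm1$. Weight the sampled loss by $N/m=2$, so that the estimates are unbiased. Then $\cL(\theta)=\frac32\theta^2+1$, the sampled gradient is $3\theta-2y$, and the sampled GGN matrix is $3$. Hence
\begin{align*}
\theta_{k+1}=(1-\rho_k)\theta_k+\tfrac23\rho_ky_k,
\end{align*}
where $y_k=\pm1$ with equal probability. Fix any $\alpha>0$. If $\theta_k\to0$ on some run, then $\rho_k\to\alpha$ and $|\theta_{k+1}-\theta_k|\to2\alpha/3$, a contradiction. So no run converges to $\theta^*$.

Also, $\EE[r_1]\ge2\rho_0/3>\alpha/3$ for all $\theta_0\in\cN$, while the right-hand side of \eqref{eq:D2} tends to $0$ with $\theta_0$. Thus \eqref{eq:D2} fails near $\theta^*$. This is the familiar noise floor of constant-step stochastic methods, and unbiasedness does not remove it.

\begin{remark}
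Several steps of the proof in \cite[Appendix B]{score} are invalid. The norm of $(\lambda\bI+\bQ\bJ\bH_h^{-1}\bJ^T)^{-1}$ is bounded above by the reciprocal of an \emph{upper} bound on the norm of the matrix; this produces the factor $K+\lambda\gamma_a$ in \eqref{eq:alpha}. A Lipschitz constant of a gradient is used as a Lipschitz constant of the function. The gradients of $g$ and $h$ are each set to zero at $\bt^*$, although only $\partial g+\lambda\partial h$ vanishes there. Finally, the local norms at consecutive iterates are identified.
\end{remark}

\section{Conclusion}

We have shown that the main convergence theorem for GGN-SCORE fails as stated, and that all of its conclusions hold under (H1)--(H3). For full batches, these conditions only restrict the choice of two free constants. For mini-batches, some control of the sampling error is unavoidable. We do not claim that the thresholds $\alpha_0$ and $\sigma$ are the best possible. Sharper values, and a computable batch-size rule that enforces (H2), would be natural next steps.

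\appendix

\section{Elementary Facts}\label{app:facts}

Let $\bD=\bt-\bt^*$. Assumption \ref{ass:convex} gives $\sqrt{\gamma_a}\|\bu\|\le\|\bu\|_{\bt}\le\sqrt{\gamma_b}\|\bu\|$ and
\begin{align}
\|\partial\cL(\bt)\|\le\Lambda\|\bD\|,\qquad\frac{\mu}{2}\|\bD\|^2\le V(\bt)\le\frac{1}{2\mu}\|\partial\cL(\bt)\|^2.\label{eq:basic}
\end{align}
The last inequality follows by minimizing over $\bu$ in $\cL(\bt+\bu)\ge\cL(\bt)+\langle\partial\cL(\bt),\bu\rangle+\frac\mu2\|\bu\|^2$.

Self-concordance is used only once. Put $s_j=(h_j'')^{1/2}\le\sqrt{\gamma_b}$. Along the $j$-th coordinate, Assumption \ref{ass:sc} says that $|(1/s_j)'|\le M_h$. Hence
\begin{align*}
s_j(t')-s_j(t)=s_j(t)s_j(t')\Big(\frac1{s_j(t)}-\frac1{s_j(t')}\Big)\le M_h\sqrt{\gamma_b}\,|t'-t|\,s_j(t).
\end{align*}
Since $\bH_h$ is diagonal with entries $s_j^2$, we obtain
\begin{align}
\|\bu\|_{\bt'}\le\big(1+M_h\sqrt{\gamma_b}\,\|\bt'-\bt\|\big)\|\bu\|_{\bt}.\label{eq:norms}
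\end{align}

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:direction}}]
As $\bt\to\bt^*$, we have $\partial\cL(\bt)=\partial^2\cL(\bt^*)\bD+o(\|\bD\|)$ and $\bH(\bt)\to\partial^2\cL(\bt^*)$. Therefore
\begin{align*}
\|\bar{\bG}(\bt)-\bD\|\le a^{-1}\|\partial\cL(\bt)-\bH(\bt)\bD\|=o(\|\bD\|).
\end{align*}
Choose $\delta>0$ such that the left-hand side is at most $\tau\|\bD\|$ when $\|\bD\|\le\delta$. When $\|\bD\|>\delta$, it is at most $(1+\Lambda/a)\|\bD\|$ by \eqref{eq:basic}. So $\kappa=(1+\Lambda/a)/\delta$ works.

If $\bH=\partial^2\cL$, Taylor's formula and Assumption \ref{ass:lip} give $\|\partial\cL(\bt)-\bH(\bt)\bD\|\le\frac12(\gamma_g+\lambda\gamma_h)\|\bD\|^2$, which yields the stated value of $\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:step}}]
Write $\bH=\bH(\bt)$, $\bar{\bG}=\bar{\bG}(\bt)$, $\bG=\bar{\bG}+\bw$ and $\|\bu\|_{\bH}^2=\langle\bu,\bH\bu\rangle$. Since $\partial\cL(\bt)=\bH\bar{\bG}$ and $\rho\Lambda\bI\preceq a\bI\preceq\bH$, Taylor's formula gives
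\begin{align*}
V(\bt_+)-V(\bt)\le-\rho\langle\bH\bar{\bG},\bG\rangle+\frac\rho2\|\bG\|_{\bH}^2=\frac\rho2\big(\|\bw\|_{\bH}^2-\|\bar{\bG}\|_{\bH}^2\big).
\end{align*}
Now $\|\bw\|_{\bH}^2\le b\|\bw\|^2$, and $\|\bar{\bG}\|_{\bH}^2\ge\|\partial\cL(\bt)\|^2/b\ge2\mu V(\bt)/b$ by \eqref{eq:basic}. This proves \eqref{eq:stepV}.

Next, put $r=r(\bt)$ and $\bv=\bG-\bD$. Then $\bt_+-\bt^*=(1-\rho)\bD-\rho\bv$, and $\rho\le a/\Lambda\le1$. Applying \eqref{eq:norms} to $\bD$ gives
\begin{align*}
r(\bt_+)&\le(1-\rho)\big(1+\rho M_h\sqrt{\gamma_b}\,\|\bD+\bv\|\big)r+\rho\sqrt{\gamma_b}\,\|\bv\|\\
&\le(1-\rho)r+\rho\big(M_h\gamma_b\|\bD\|^2+2\sqrt{\gamma_b}\,\|\bv\|\big).
\end{align*}
In the second line we used $r\|\bD\|\le\sqrt{\gamma_b}\|\bD\|^2$ and $M_hr\|\bv\|\le\|\bv\|$. By Lemma \ref{lem:direction}, $\|\bv\|\le\tau\|\bD\|+\kappa\|\bD\|^2+\|\bw\|$. Since
\begin{align}
2\sqrt{\gamma_b}\,\tau\|\bD\|=\tfrac12\sqrt{\gamma_a}\,\|\bD\|\le\tfrac12r,\label{eq:half}
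\end{align}
inequality \eqref{eq:stepr} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Suppose that $\bt_k\in\Gamma\subseteq\cN$. Lemma \ref{lem:step} applies because $\rho_k\le\alpha\le a/\Lambda$. By (H2), \eqref{eq:basic} and \eqref{eq:half},
\begin{align*}
\frac b2\|\bw_k\|^2\le\frac{\mu^2}{8b}\|\bD_k\|^2\le\frac{\mu}{4b}V(\bt_k),\qquad2\sqrt{\gamma_b}\,\|\bw_k\|\le\frac{r_k}{2}.
\end{align*}
Also, $\rho_kC\le\gamma_g/2$ by (H1). Substituting into \eqref{eq:stepV} and \eqref{eq:stepr} gives \eqref{eq:strong}. In particular $\bt_{k+1}\in\Gamma$, so \eqref{eq:strong} holds for all $k$ by induction. It implies \eqref{eq:D2}, because $\vartheta_k>1$ on $\cN$.

The last row of $\bJ$ gives $\lambda\|\partial h(\bt_k)\|\le\tilde\beta$. Hence $\eta_k\le\tilde\beta/(\lambda\sqrt{\gamma_a})$ and $\rho_k\ge\underline\rho$. It follows that
\begin{align*}
\frac\mu2\|\bD_k\|^2\le V(\bt_k)\le\Big(1-\frac{3\mu\underline\rho}{4b}\Big)^kV(\bt_0)\to0.
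\end{align*}

Finally, $D$ is decreasing on $[0,\infty)$, since $\omega$ increases and $\omega''$ decreases there. Under (H3) we thus have $D(\eta_k)-\xi\le0$, and \eqref{eq:D1} follows from $\cL(\bt_{k+1})\le\cL(\bt_k)$. Since $\omega(t)\le t^2/2$, we have $D(0)\le\mu/(2\gamma_a)\le\Lambda/(2\gamma_a)$. This is at most $\xi=2\Lambda/\sqrt{\gamma_a}$ when $\gamma_a\ge1/16$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:full}}]
As $\gamma_u$ grows, $\xi\to\infty$ while $D(0)$ is unchanged, so (H3) can be met. The lower bound on $\beta$ says exactly that the value \eqref{eq:alpha} satisfies (H1). Condition (H2) holds because $\bw_k=\bm{0}$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:batch}}]
For (i), take expectations in \eqref{eq:stepr}, using $\rho_k\le\alpha$, $\rho_kC\le\gamma_g/2$ and $\vartheta_k>1$. Under the additional condition, \eqref{eq:stepV} gives $\cL(\bt_{k+1})-\cL(\bt_k)\le\alpha bW^2/2\le\xi-D(\eta_k)$.

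For (ii), recall that $\rho_k\ge\underline\rho$ on $\cN$. If $\bt_k\to\bt^*$, then $\bG_k=(\bt_k-\bt_{k+1})/\rho_k\to\bm{0}$ and $\bar{\bG}(\bt_k)\to\bm{0}$, so $\bw_k\to\bm{0}$.

Conversely, let $\bw_k\to\bm{0}$ and fix $\varepsilon>0$. For all large $k$, we have $b^2\|\bw_k\|^2/(2\mu)\le\varepsilon$, and \eqref{eq:stepV} gives
\begin{align*}
V(\bt_{k+1})-\varepsilon\le(1-\rho_k\mu/b)\big(V(\bt_k)-\varepsilon\big).
\end{align*}
The factors lie in $[0,1-\underline\rho\mu/b]$, so $\limsup_kV(\bt_k)\le\varepsilon$. Since $\varepsilon$ is arbitrary, \eqref{eq:basic} gives $\bt_k\to\bt^*$.
\end{proof}

\end{document}
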